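# Safe Policy Improvement from a Single Trajectory, Independent of State-Space Size and Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Baseline bootstrapping changes a policy only at state-action pairs observed at least $N_\wedge$ times. Tree search makes the computation scale, but the threshold in the underlying safety theorem grows linearly with the number of states. We propose LOOP-SPIBB, which works from one trajectory of a stationary baseline in any discounted MDP with countably many states and known rewards in $[0,1]$. No mixing, recurrence or coverage assumption is made. For a trajectory of length $n$, a threshold of order $(1-\gamma)^{-6}\zeta^{-2}\log^6(en/\delta)$ gives two guarantees, each with probability $1-\delta$. First, the returned policy is at least as good as the baseline in every state. Second, its value, averaged over the algorithm's own randomness, is at most $\zeta$ below that of the best policy allowed at threshold $2N_\wedge$. The running time is $\tilde O(n/(1-\gamma))$. The main tool is a way of splitting a Markov trajectory into training and test data without waiting for it to mix.

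## 1. Introduction

A controller that is already in service should be replaced only when the data show that the replacement is no worse. Safe Policy Improvement (SPI; Thomas et al., 2015; Petrik et al., 2016) formalizes this requirement. SPI with Baseline Bootstrapping (SPIBB; Laroche et al., 2019) addresses it with a simple rule: copy the baseline at pairs seen fewer than $N_\wedge$ times, and optimize elsewhere.

Castellini et al. (2023) ask how SPI can be made to work in large problems. Their algorithm, MCTS-SPIBB, approximates the SPIBB policy by online search, and its safety argument is convergence to that policy. The SPIBB guarantee, however, needs a threshold proportional to the number of states. Their largest experiment has $2^{35}$ states and $N_\wedge=5$. The statistical half of the question therefore remains. *Does a large count justify optimizing a pair, however large the rest of the system is?*

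We study this question for the data that a running system provides: one trajectory, which may never mix or return to where it started. The difficulty is that the trajectory both supplies the samples and decides which pairs may be changed. One transition can lead into a region where the system lingers, making that region available for improvement. The transition then looks better than a fresh one would. There are no independent episodes with which to correct this bias.

We answer the question positively, with three contributions:

i) A sample-splitting method for arbitrary countable Markov chains, which holds out loops of the trajectory at all time scales.

ii) An algorithm, LOOP-SPIBB, that with high probability loses nothing against the baseline. In expectation over its own randomness, it is also $\zeta$-optimal against the data-dependent SPIBB class at twice its threshold (Theorem 5.1). The threshold is polynomial in the horizon, quadratic in $1/\zeta$ and polylogarithmic in $n/\delta$, and it depends on nothing else.

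iii) An extension, for $\gamma\ge 1/4$, that competes with every policy up to that policy's discounted probability of using a rarely observed pair (Corollary 5.7).

## 2. Related Work

Three lines of work are relevant.

**Safe Policy Improvement.** With $H=1/(1-\gamma)$ and rewards in $[0,1]$, the threshold of Laroche et al. (2019) is of order $H^4\zeta^{-2}(|S|+\log(|A|/\delta))$. Wienhöft et al. (2023) state a threshold logarithmic in $|S|$ for the same algorithm. Example 3.1 shows that this statement cannot be used for a single long trajectory. Sharma et al. (2024) obtain a safety bound in which the number of frequent pairs replaces $|S|$. They use a dataset of many trajectories and restrict the policy to actions that look advantageous under the baseline. Like them, we treat the baseline's excursions between frequent pairs as temporally extended transitions (Sutton et al., 1999).

**Offline RL.** Liu et al. (2020) and Kidambi et al. (2020) compete with policies that mostly stay in well-covered pairs, and Corollary 5.7 has the same form. Single-trajectory analyses of pessimism, such as Yan et al. (2023), assume a finite mixing time and coverage by the stationary distribution. Our optimization step borrows fresh batches from Kearns & Singh (1999), monotone variance-reduced updates from Sidford et al. (2018), and the multilevel principle from Giles (2008).

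**Estimation from one trajectory.** Hold-out and leave-a-window-out methods separate training from test data by a mixing time (Garnier et al., 2022; Pananjady et al., 2024). Regenerative methods cut the path at returns to one recurrent atom (Bertail & Clémençon, 2006). Mixing-free estimates of the whole kernel depend on the size of its support (Bensimon et al., 2026). We use regeneration for all frequent pairs at once, although their time scales may be unrelated.

## 3. Background

### 3.1. Markov Decision Processes

The true environment is $M=\langle S,A,T,R,\gamma\rangle$. The set $S$ is countable, $A$ is finite, the transition function $T$ is unknown, and $R:S\times A\to[0,1]$ is known. We write $H=1/(1-\gamma)$. The value of policy $\pi$ in $M$ is $V^\pi(s)\in[0,H]$.

The dataset $\mathcal D=(Z_0,\dots,Z_{n-1})$, with $Z_t=(s_t,a_t)$, is one trajectory of fixed length $n$. It is generated by a stationary baseline $\pi_0$ from an arbitrary initial distribution. Thus $(Z_t)$ is a Markov chain with kernel
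$$P((s,a),(s',a'))=T(s,a,s')\,\pi_0(a'|s').$$

### 3.2. Baseline Bootstrapping

Let $N_{\mathcal D}(z)$ be the number of visits to the pair $z$, and let $G(N)=\{z:N_{\mathcal D}(z)\ge N\}$. The SPIBB class at threshold $N$ is
$$\Pi_0(N)=\{\pi:\ \pi(a|s)=\pi_0(a|s)\text{ whenever }(s,a)\notin G(N)\}.$$
SPIBB returns the best member of $\Pi_0(N_\wedge)$ in the maximum likelihood model.

Call two pairs *siblings* if they have the same state, and regard each pair as its own sibling. An *override on $G$* is a map $\sigma$ that sends each $z\in G$ to a sibling in $G$ and fixes all other pairs. Its policy $\pi^\sigma$ draws $a\sim\pi_0(\cdot|s)$ and plays the action of $\sigma(s,a)$. Let $U^\sigma$ be the bounded solution of
$$U^\sigma(z)=(R+\gamma PU^\sigma)(\sigma z).$$
Then $V^{\pi^\sigma}(s)=\sum_a\pi_0(a|s)U^\sigma(s,a)$. The identity override gives $U_0:=Q^{\pi_0}$.

Every override on $G(N)$ gives a policy in $\Pi_0(N)$. Conversely, the Bellman optimality operator of $\Pi_0(N)$ moves all non-bootstrapped probability to one best non-bootstrapped action. Hence a single override on $G(N)$ maximizes $U^\sigma$ everywhere and is optimal in $\Pi_0(N)$ at every state.

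Overrides and their values also make sense for any countable Markov chain with rewards in $[0,1]$ and a partition into sibling classes.

### 3.3. Why Counts Can Mislead

**Example 3.1.** Let $\gamma=0.9$ and $N_\wedge=N$. There is a hub and there are $100N$ rooms.

- At the hub, *wait* pays $1/2$ and stays. *Enter* pays $0$ and moves to a uniformly random room.
- In a room, *work* pays $1$ and *idle* pays $0$. Both return to the hub with probability $q$ and otherwise stay.

The baseline chooses *enter* and *work* with probability $0.01$. Start at the hub and take $n=\lceil 2N/q\rceil$.

As $q\to0$, the number of entries converges in law to $1+\mathrm{Poisson}(2N)$, and each stay has length of order $1/q$. So for large $N$ and sufficiently small $q$, three things hold with probability at least $0.9$. Both hub actions are in $G(N)$, at most $3N$ rooms are entered, and both actions of every entered room are in $G(N)$.

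In the estimated model, *enter* leads only to these rooms. Its value is nearly $9$, so SPIBB chooses it. In truth at least 97% of the rooms are left to the baseline, and the value is at most $0.36+o(1)$. The baseline's value exceeds $4.5$.

Assigning transitions at random to training and test sets does not remove this bias, because every entered room has many training visits. Splitting at a fixed time has a different defect: it loses every region that is visited on only one side of the split.

## 4. Method

We first describe the idea of LOOP-SPIBB and then give the algorithm.

### 4.1. LOOP-SPIBB: Overview

If $Z_p=Z_q$, the trajectory after $q$ carries no further information about what happened between $p$ and $q$. The inside of such a *loop* can therefore test any function computed from the outside. Every time interval containing many visits to a pair contains a loop with many samples of that pair.

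We hide random intervals of all dyadic lengths and reveal them in stages. Whatever the time scale of a frequent pair, some hidden interval is likely to contain many of its visits. Since there are only logarithmically many scales, any given visit is still unlikely to be hidden.

A pair may occasionally be hidden almost entirely, and it cannot be optimized until it is revealed. To limit this loss we work in levels, halving the hidden fraction at each level. Later levels have fewer test samples, but they estimate only the value added at that level. This is what gives the rate $\zeta^{-2}$.

### 4.2. LOOP-SPIBB: Algorithm

**Parameters.** Given $\zeta\in(0,H]$ and $\delta\in(0,1)$, set
$$\varepsilon=\frac{\zeta}{3},\qquad L=\Big\lceil\log_2\frac H\varepsilon\Big\rceil,\qquad b=\frac{\varepsilon}{52LH},$$
$$W=\Big\lceil H\ln\frac{2H}b\Big\rceil,\qquad \lambda=\Big\lceil\ln\frac{3n^5}{\delta}\Big\rceil.$$
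For $0\le\ell\le L$, set
$$\eta_\ell=2^\ell b/H,\qquad k_\ell=2^{L-\ell}\big\lceil 2^{1-L}\lambda H^2/b^2\big\rceil .$$
Since $2^L\le 2H/\varepsilon$ and $W\le 2H^2/b$, these satisfy
$$\gamma^WH\le \frac b2,\qquad \eta_\ell\le\frac13,\qquad k_\ell\ge\max\Big\{W,\frac{2H\lambda}{\eta_\ell b}\Big\},\qquad k_0\le \frac{4\lambda H^2}{b^2}. \tag{1}$$

**Steps.** Level $0$ consists of one *closing* step. Each level $\ell\ge1$ consists of $W$ *update* steps followed by one closing step. All steps are numbered consecutively. Step $i$ of level $\ell$ has stride $d_i=1$ if it is an update step, and $d_i=W$ otherwise. Put $\kappa_i=k_\ell d_i+W$.

**Masks.** Consider the time intervals
$$[a2^h,(a+2)2^h),\qquad W<2^h<2n,\quad 0\le a2^h<n,$$
with $a$ and $h$ integers. Each step $i$ selects each interval with probability
$$p_i=6\lambda\kappa_i/N_\wedge.$$
These selections, the *masks*, are independent of each other and of $\mathcal D$.

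Let $X_j$ be the union of the intervals selected by steps $j,j+1,\dots$. A time $t$ is *$j$-visible* if its window $[t,t+W]$ lies in $[0,n)$ and misses $X_j$. A $j$-visible time is also $(j+1)$-visible.

**Value increments.** Level $\ell\ge1$ has a finite set $C_\ell$ of pairs and maintains a table $w:C_\ell\to[0,H]$. We put $C_0=\emptyset$. Define
$$K_\ell w(z)=\mathbb E_z[\gamma^\tau w(Z_\tau)],\qquad \tau=\min\{t\ge1:Z_t\in C_\ell\},$$
where the expectation is over a fresh chain and $\tau=\infty$ contributes zero. Let $\bar w$ equal $w$ on $C_\ell$ and $K_\ell w$ elsewhere. Conditioning on the first transition gives
$$\gamma P\bar w=K_\ell w. \tag{2}$$

With $w_m$ the final table of level $m$, put
$$U_\ell=U_0+\bar w_1+\dots+\bar w_\ell.$$
These functions involve the true kernel. The algorithm stores only the tables.

**Statistics.** Each step $i$ has a statistic $F_i\in[0,H]$ of a window $(z_0,\dots,z_W)$, and a target function $f_i$.

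- At level $0$, $F_i=\sum_{t<W}\gamma^tR(z_t)$ and $f_i=U_0$.
- At level $\ell\ge1$, let $w$ be the table at the start of step $i$. Then $F_i=\gamma^\tau w(z_\tau)\mathbf 1\{\tau\le W\}$ and $f_i=K_\ell w$.

In both cases (1) gives
$$0\le f_i(z)-\mathbb E_zF_i\le b/2. \tag{3}$$

**Algorithm 1** LOOP-SPIBB

1. If $n<N_\wedge$, return the identity. Otherwise draw the masks and set $\sigma\leftarrow$ identity.
2. For $\ell=1,\dots,L$, with $j$ the first step of level $\ell$:
   - Let $C_\ell$ be the set of pairs with at least $N_\wedge$ $j$-visible visits. Set $w\leftarrow0$ on $C_\ell$.
   - For $z\in C_\ell$ and $0\le m<\ell$, set $(\mathrm{lo}_m(z),\mathrm{hi}_m(z))\leftarrow$ Estimate$(z,\text{closing step of level }m,j)$. If $z\in C_m$, replace $\mathrm{hi}_m(z)$ by $w_m(z)$.
   - Set $\alpha\leftarrow\sum_{m<\ell}\mathrm{lo}_m$ and $\omega\leftarrow\sum_{m<\ell}\mathrm{hi}_m$.
   - For each update step $i$ of level $\ell$, in order:
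     - For all $z\in C_\ell$, let $\mathrm{lo}(z)$ be the first output of Estimate$(z,i,i+1)$.
     - For all $z\in C_\ell$, let $z'$ maximize $\alpha+\mathrm{lo}$ among the siblings of $z$ in $C_\ell$, and put $v=\alpha(z')+\mathrm{lo}(z')-\omega(z)$. If $v>w(z)$, set $w(z)\leftarrow\min\{v,H\}$ and $\sigma(z)\leftarrow z'$.
   - Set $w_\ell\leftarrow w$.
3. Return $\sigma$.

**Algorithm 2** Estimate$(z,i,j)$, where $i<j$ and step $i$ belongs to level $m$

1. Among the intervals selected by step $i$, take the first, in a fixed order, that contains at least $\kappa_i$ $j$-visible visits to $z$. If there is none, stop Algorithm 1 and return the identity.
2. Let $t_1<t_2<\cdots$ be those visits. Let $y$ be the average of $F_i$ over the $k_m$ windows starting at $t_{1+hd_i}$, for $0\le h<k_m$.
3. Return $\Big(\dfrac{y-b}{1+\eta_m},\ \dfrac{y+b}{1-\eta_m}\Big)$.

The improved policy is $\pi_I=\pi^\sigma$. Since $C_1\subseteq\dots\subseteq C_L\subseteq G(N_\wedge)$, it always belongs to $\Pi_0(N_\wedge)$. Each decision at deployment costs one draw from $\pi_0$ and one table lookup.

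## 5. Theoretical Analysis

We prove that $\pi_I$ is safe and nearly optimal in the true environment.

**Theorem 5.1.** There is a universal constant $c$ with the following property. In the setting of Section 3.1, let $\zeta\in(0,H]$, $\delta\in(0,1)$ and
$$N_\wedge\ \ge\ c\,\frac{H^6}{\zeta^2}\,\ln^6\frac{en}{\delta}. \tag{4}$$

(a) With probability at least $1-\delta$ over $\mathcal D$ and the masks, $V^{\pi_I}(s)\ge V^{\pi_0}(s)$ for all $s$.

(b) With probability at least $1-\delta$ over $\mathcal D$,
$$\mathbb E\big[V^{\pi_I}(s)\mid\mathcal D\big]\ \ge\ \max_{\pi\in\Pi_0(2N_\wedge)}V^\pi(s)-\zeta\qquad\text{for all }s.$$

(c) The algorithm uses $O(nH\ln^3(en/\delta))$ arithmetic, sampling and dictionary operations.

More generally, consider any countable Markov chain with rewards in $[0,1]$ and sibling classes. Then (a) and (b) hold pointwise for $U^\sigma$, compared respectively with $U_0$ and with the best override on $G(2N_\wedge)$.

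We prove the general form. If $n<N_\wedge$, then $G(N_\wedge)$ is empty and the claims are immediate. So assume $n\ge N_\wedge$. Then $H^2/\zeta\le n$, and $L$, $W/H$ and $\lambda$ are all $O(\ln(en/\delta))$. For large enough $c$, (1) and (4) therefore give
$$N_\wedge\ge1152\,\lambda^2WHk_0. \tag{5}$$
In particular $p_i\le1$ and $\kappa_i\le N_\wedge$. Also, both $H/\varepsilon$ and the number of steps are at most $n$.

The analysis has five lemmas. The first justifies testing on loops.

**Lemma 5.2.** Fix $0\le p<q<n$. Let $F$ be determined by $(Z_t)_{t<p}$ and $(Z_t)_{t>q}$. For every possible value $\phi$ of $F$ and every $z$, let $\mathrm{Bad}(\phi,z)$ be a set of paths with $q-p$ transitions. Suppose this set has probability at most $\delta'$ for the chain started at $z$. Then
$$\Pr\big(Z_p=Z_q\text{ and }(Z_p,\dots,Z_q)\in\mathrm{Bad}(F,Z_p)\big)\le\delta'.$$

*Proof.* Condition on $Z_0,\dots,Z_p$, with $Z_p=z$. A path $x$ from $z$ back to $z$, followed by a continuation $x'$, has probability $\Pr_z(x)\Pr_z(x')$. The value of $F$ depends only on $x'$. The probability in question is therefore at most
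$$\sum_{x'}{\Pr}_z(x')\,{\Pr}_z\big(\mathrm{Bad}(F(x'),z)\big)\le\delta'.\qquad\square$$

The second lemma shows that the required batches exist and are accurate. Let $\mathcal E$ be the event that every call Estimate$(z,i,j)$ finds an interval and satisfies
$$|y-f_i(z)|\le\eta_mf_i(z)+b. \tag{6}$$
Since $\eta_m\le1/3$, on $\mathcal E$ the two outputs are a lower and an upper bound on $f_i(z)$, each with error at most
$$3\eta_mf_i(z)+3b. \tag{7}$$

**Lemma 5.3.** $\Pr(\mathcal E^c)\le\delta\varepsilon/H$.

*Proof. Existence.* Fix steps $i<j$. Condition on $\mathcal D$ and on the masks of steps $j,j+1,\dots$. Let $z$ have at least $N_\wedge$ $j$-visible visits, as it does in every call.

From these visits form at least $N_\wedge/(2\kappa_i)$ consecutive groups of size $\kappa_i$. The time spans of the groups are disjoint, and each contains more than $W$ points. A span whose length lies in $(2^{h-1},2^h]$ is contained in one of our intervals of length $2^{h+1}$. Assign the span to that interval.

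Each interval receives at most three spans. Hence at least $N_\wedge/(6\kappa_i)$ distinct intervals contain a group. Step $i$ selects none of them with probability at most
$$\exp\big(-p_iN_\wedge/(6\kappa_i)\big)=e^{-\lambda}.$$
A union bound over $i$, $j$ and the at most $n$ visited pairs gives $n^3e^{-\lambda}$.

*Accuracy.* Now condition on all masks, and fix $i<j$. The statistic $F_i$ is computed using only windows that are $j'$-visible for some $j'\le i$. It is therefore determined by $(Z_t)_{t\notin X_i}$, and so is the set $C_m$ of its level. If the algorithm stops before defining $F_i$, take $F_i=f_i=0$. This event is determined by the same data.

Fix $p<q$ with $[p,q]\subseteq X_i$. Fix a possible value of $(F_i,C_m)$ and a pair $z$, with $z\in C_m$ if $d_i=1$. Run a fresh chain from $z$ at time $p$, and list its $j$-visible visits to $z$. Sample $F_i$ at entries $1,1+d_i,1+2d_i,\dots$ of this list. These are stopping times, since visibility depends only on the masks.

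Each sample is determined by the time the next one starts. If $d_i=W$, this is because the starting times are at least $W$ apart. If $d_i=1$, it is because the statistic stops no later than the next visit to $z\in C_m$. Replace samples that never occur by independent copies. By the strong Markov property, the samples are then i.i.d.

They lie in $[0,H]$ and have mean $\mu=\mathbb E_zF_i$, so their variance is at most $H\mu$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$ the average $y$ of the first $k_m$ samples satisfies
$$|y-\mu|\le\sqrt{\frac{2H\mu\lambda}{k_m}}+\frac{2H\lambda}{3k_m}\le\eta_m\mu+\frac{H\lambda}{\eta_mk_m}\le\eta_m\mu+\frac b2 .$$
Together with (3), this implies (6).

Let Bad consist of the paths on $[p,q]$ that contain all $k_m$ sample windows and violate (6). Let it be empty if $d_i=1$ and $z\notin C_m$. Lemma 5.2 applies with $\delta'=2e^{-\lambda}$.

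In an actual call, take $p=t_1$ and $q=t_{\kappa_i}$. Then $Z_p=Z_q=z$ and $[p,q]\subseteq X_i$. All sample windows lie in $[p,q]$, because $\kappa_i=k_md_i+W$. A union bound over $i,j,p,q$ thus bounds the probability of an inaccurate call by $2n^4e^{-\lambda}$.

Altogether, $\Pr(\mathcal E^c)\le3n^4e^{-\lambda}\le\delta/n\le\delta\varepsilon/H$. $\square$

The third lemma bounds the chance that the masks conceal a frequent pair. The sets $C_\ell$ depend only on $\mathcal D$ and the masks, so they are defined even if the algorithm stops early.

**Lemma 5.4.** For every $\mathcal D$, every $z\in G(2N_\wedge)$ and every $\ell\ge1$,
$$\Pr(z\notin C_\ell\mid\mathcal D)\le \frac{2^{-\ell}}{2H}.$$

*Proof.* Let $j$ be the first step of level $\ell$. Since $k_m\ge W$, the numbers $\kappa_i$ of level $m$ sum to at most $4Wk_m$. Therefore
$$\sum_{i\ge j}p_i\le48\lambda Wk_\ell/N_\wedge.$$
There are at most $\lambda$ scales, and a window meets at most three intervals of each scale. So a given window meets $X_j$ with probability at most $144\lambda^2Wk_\ell/N_\wedge$.

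If $z\notin C_\ell$, more than half of its visits are not $j$-visible. At most $W\le N_{\mathcal D}(z)/4$ of them are too close to the end of the trajectory. Hence more than a quarter of its windows meet $X_j$. By Markov's inequality, this has probability at most $576\lambda^2Wk_\ell/N_\wedge$. Now use (5) and $k_\ell=2^{-\ell}k_0$. $\square$

The fourth lemma gives safety.

**Lemma 5.5.** On $\mathcal E$, the returned override satisfies $U^\sigma\ge U_L\ge U_0$.

*Proof.* During level $\ell$, write $U=U_{\ell-1}+\bar w$. By (2) and the nesting of the sets $C_m$,
$$R+\gamma PU=U_0+\sum_{1\le m<\ell}K_mw_m+K_\ell w,\qquad U=R+\gamma PU\ \text{ off }C_\ell. \tag{8}$$
On $\mathcal E$, the following therefore hold on $C_\ell$ before each update:
$$\alpha+\mathrm{lo}\le R+\gamma PU,\qquad \omega\ge U_{\ell-1}.$$

We show that $U(z)\le(R+\gamma PU)(\sigma z)$ for all $z$ throughout the run. This holds initially. Starting a level changes neither $U$ nor $\sigma$. Off $C_\ell$ it follows from (8), because $\sigma z=z$ there.

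An update step replaces $U$ by some $U'\ge U$. At an unchanged pair of $C_\ell$, the left side stays fixed and the right side cannot decrease. At a changed pair,
$$U'(z)\le U_{\ell-1}(z)-\omega(z)+\alpha(z')+\mathrm{lo}(z')\le(R+\gamma PU')(z'),$$
and $z'$ is the new value of $\sigma z$.

At the end, iterating the monotone contraction $U\mapsto(R+\gamma PU)\circ\sigma$ gives $U_L\le U^\sigma$. All tables are nonnegative, so $U_L\ge U_0$. $\square$

The last lemma measures progress. Let $\sigma^*$ be an optimal override on $G=G(2N_\wedge)$, and let $U^*$ be its value. Both depend on $\mathcal D$ but not on the masks. Define
$$e_\ell=(U^*-U_\ell)_+,\qquad x_\ell=\sup_z\ \mathbb E[e_\ell(z)\mathbf 1_{\mathcal E}\mid\mathcal D].$$

**Lemma 5.6.** For every $\mathcal D$ and $0\le\ell\le L$, we have $x_\ell\le2^{-\ell}H+\varepsilon$.

*Proof.* We use induction on $\ell$, starting from $x_0\le H$. Fix $\ell\ge1$ and work on $\mathcal E$.

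Let $w^h$ be the table after $h$ update steps of level $\ell$. Put
$$U^h=U_{\ell-1}+\bar w^h,\qquad e^h=(U^*-U^h)_+,\qquad o^h=(U^h-U^*)_+ .$$
The overshoot $o^h$ can be positive, because the algorithm may also use pairs outside $G$. Define further
$$E=3\sum_{m=1}^{\ell}\eta_me_{m-1},\qquad P^*g(z)=Pg(\sigma^*z),$$
$$B=\{z\in G:\ z\notin C_\ell\text{ or }\sigma^*z\notin C_\ell\}.$$
We claim that, for $1\le h\le W$,
$$e^h\le\gamma P^*e^{h-1}+P^*E+E+15Lb+H\mathbf 1_B. \tag{9}$$

For real numbers $u\le u'$ and $u^*$,
$$u'-u\le(u^*-u)_+ +\big[(u'-u^*)_+-(u-u^*)_+\big],$$
and the bracket is nonnegative. Apply this along $U_0\le\dots\le U_{\ell-1}\le U^{h-1}$. Since $3\eta_m\le1$, the weighted brackets sum to at most the final overshoot. This gives
$$3\sum_{1\le m<\ell}\eta_m\bar w_m+3\eta_\ell\bar w^{h-1}\le E+o^{h-1}. \tag{10}$$

We now check (9) at a pair $z$. It is immediate if $z\in B$ or $e^h(z)=0$, so suppose neither holds.

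If $z\notin C_\ell$, then $z\notin G$ and $\sigma^*z=z$. By (8),
$$e^h(z)\le\gamma P^*e^h(z)\le\gamma P^*e^{h-1}(z).$$

If $z\in C_\ell$, then $z^*=\sigma^*z$ is also in $C_\ell$. Since $e^h(z)>0$, we have $o^{h-1}(z)=0$ and $w^h(z)<H$. The update rule gives
$$U^h(z)\ge\alpha(z^*)+\mathrm{lo}(z^*)-\big(\omega(z)-U_{\ell-1}(z)\big).$$
Apply (7) to each estimate. Using (2), (8), (10) and $\eta_0U_0\le b$, we obtain
$$\alpha(z^*)+\mathrm{lo}(z^*)\ge(R+\gamma PU^{h-1})(z^*)-\gamma P(E+o^{h-1})(z^*)-3(\ell+2)b,$$
$$\omega(z)-U_{\ell-1}(z)\le E(z)+3(\ell+1)b.$$
Subtract the resulting lower bound on $U^h(z)$ from $U^*(z)=(R+\gamma PU^*)(z^*)$. Because $U^*-U^{h-1}=e^{h-1}-o^{h-1}$, the overshoot cancels. The constants sum to $(6\ell+9)b\le15Lb$. This proves (9).

Multiply (9) by $\mathbf 1_{\mathcal E}$ and take expectations given $\mathcal D$. The stochastic kernel $P^*$ is then fixed, and Lemma 5.4 gives $\Pr(z\in B\mid\mathcal D)\le2^{-\ell}/H$. Taking suprema over $z$ and iterating over $h=1,\dots,W$ yields
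$$x_\ell\le\gamma^WH+H\Big(6\sum_{m=1}^\ell\eta_mx_{m-1}+15Lb+2^{-\ell}\Big).$$
By the induction hypothesis,
$$\sum_{m=1}^\ell\eta_mx_{m-1}\le2Lb+2^{L+1}b\varepsilon/H\le6Lb.$$
Therefore
$$x_\ell\le b/2+51LHb+2^{-\ell}H\le\varepsilon+2^{-\ell}H.\qquad\square$$

*Proof of Theorem 5.1.* Part (a) follows from Lemmas 5.3 and 5.5.

For (b), Lemma 5.3 and Markov's inequality show that $\Pr(\mathcal E^c\mid\mathcal D)\le\varepsilon/H$ with probability at least $1-\delta$. For such $\mathcal D$ and every $z$, Lemmas 5.5 and 5.6 give
$$U^*(z)-\mathbb E[U^\sigma(z)\mid\mathcal D]\le x_L+\varepsilon\le3\varepsilon=\zeta.$$
Averaging over $a\sim\pi_0(\cdot|s)$ gives the statements about $V$.

For (c), there are $O(WL+L^2)$ rounds of calls to Estimate, where a round treats all pairs for one choice of $(i,j)$. In each round, one backward pass evaluates the statistic on all windows. Each time point lies in at most $2\lambda$ intervals, so finding visible times and batches costs $O(n\lambda)$. The maximization is done once per sibling class. The total is $O(n\lambda(WL+L^2))$, as claimed. $\square$

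The SPIBB class must keep the baseline's probability on every rare action. The general form of the theorem lets us compete with arbitrary policies as well.

**Corollary 5.7.** Assume that $\gamma\ge1/4$, that the probabilities $\pi_0(a|s)$ are known, and that (4) holds with a larger universal constant. Running LOOP-SPIBB on a randomly relabelled copy $\mathcal D'$ of the trajectory gives a stationary policy $\pi_I$, not necessarily in $\Pi_0(N_\wedge)$, that satisfies (a). Moreover, with probability at least $1-2\delta$, for every policy $\pi$ and state $s$,
$$\mathbb E[V^{\pi_I}(s)\mid\mathcal D']\ \ge\ V^\pi(s)-\zeta-H\,\mathbb E^\pi_s[\gamma^{\theta}].$$
Here $\theta$ is the first time at which $\pi$ uses a pair outside the set $G(8N_\wedge)$ of the original dataset.

*Proof.* Toss independent fair coins $c_t\in\{0,1\}$. Replace $Z_t$ by two nodes. The first is a coin node $[s_t,c_t]$. The second is an action node, equal to $(s_t,a_t)$ if $c_t=1$ and to $(s_t,\bot)$ otherwise. The symbol $\bot$ means "follow the baseline". The result is a Markov chain of length $2n$.

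Give coin nodes reward $0$, give $(s,a)$ reward $R(s,a)$, and give $(s,\bot)$ reward $\sum_a\pi_0(a|s)R(s,a)$. Use discount $\sqrt\gamma$, whose horizon is at most $2H$. Nodes of the same kind and the same state are siblings.

An override now defines a stationary policy: draw a coin node, apply $\sigma$, draw an action node, apply $\sigma$, and play the result. The average of $U^\sigma$ over the two coin nodes of $s$ is $\sqrt\gamma$ times the value of this policy. Apply Theorem 5.1 with accuracy $\sqrt\gamma\,\zeta\ge\zeta/2$. This gives (a).

By Hoeffding's inequality, with probability at least $1-2ne^{-N_\wedge}\ge1-\delta$, every pair in $G(8N_\wedge)$ has at least $2N_\wedge$ visits with each coin value. For any such pair $(s,a)$, the comparison class then allows the overrides $[s,1]\mapsto[s,0]$ and $(s,\bot)\mapsto(s,a)$, which force action $a$. The class therefore contains an optimal policy of the MDP whose available actions are $\bot$ and those in $G(8N_\wedge)$.

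One policy of that MDP follows $\pi$ before time $\theta$ and the baseline from then on. Its value is at least $V^\pi(s)-H\,\mathbb E^\pi_s[\gamma^\theta]$. Part (b) of the theorem completes the proof. $\square$

## 6. Conclusion

Observed counts suffice for safe and nearly optimal improvement from one baseline trajectory, whatever the size or mixing behaviour of the system. The count threshold and the running time depend on neither.

The result has limits. Near-optimality is measured against threshold $2N_\wedge$ and holds in expectation over the masks. The constants are large, so the theorem does not justify thresholds such as $N_\wedge=5$. The order $\zeta^{-2}$ is already needed to choose between two coins, but we do not claim that $H^6$ is optimal. The original SPIBB formula has $H^4|S|$, and it is smaller when $|S|$ is below $H^2$ times logarithmic factors. The optimal horizon dependence for a single trajectory remains open.
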